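\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Retrospective Regret Balancing for Bandit and RL Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model selection among $M$ black-box learning algorithms in stochastic bandit and reinforcement learning problems. If one of them has a known regret bound $U$, regret balancing achieves $M\,U(T)$. For square-root rates, later methods achieve about $\sqrt M\,U(T)$. We show that the dependence on $M$ can be confined to a few time scales. Over an infinite run, our strategy has regret at most $(1+\gamma)U(T)$ at every horizon outside an expected $O(\log M\log(1/\gamma))$ dyadic intervals, and regret $O(M/\gamma)\,U(T)$ at all horizons. No gap between the algorithms is assumed. For square-root rates both bounds are optimal in $M$ and $\gamma$ up to constants. In contrast, any strategy that guarantees $O(\sqrt{MT})$ at all horizons pays $\Omega(\sqrt{MT})$ infinitely often on some fixed instance. When $U$ is valid only up to an unknown factor, our strategy also pays the price of adapting to that factor on only finitely many scales.
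\end{abstract}

\section{Introduction}

We consider a learner who has several bandit or reinforcement learning algorithms, called bases, and must decide in each round which one to run. At least one base suits the environment, and the learner would like to do as well as that base.

For example, a recommendation service may have $M$ candidate feature maps and a linear bandit algorithm for each. The service has no final round, so its regret matters at all times. Some of the maps may be correct, some nearly correct, and some may look correct for a long while. A worst-case bound says how much this uncertainty can cost at one horizon. It does not say whether the cost must be paid again and again.

\citet{APP} introduced regret balancing. Their main theorem assumes that the best base obeys a known anytime regret bound $U$, and concludes that the overall regret is at most $M$ times that bound. The factor $M$ can be reduced. For $U(n)$ of order $n^\alpha$, the stochastic version \citep{PPA} of \textsc{Corral} \citep{ALNS} and the combiner of \citet{CDP} lose a factor $M^{1-\alpha}$, up to logarithms. If the true bound is $d_*U$ for an unknown $d_*$, their regret is $\widetilde O(d_*^{1/\alpha}M^{1-\alpha}U(T))$. \citet{PDGB} and \citet{CDDGPP} extend balancing to a separate candidate bound for each base. \citet{PDG} obtain $\widetilde O(d_*M\sqrt T+d_*^2\sqrt{MT})$ with a realized coefficient $d_*$. A worst-case price for not knowing $d_*$ cannot be avoided \citep{APP,MZ}.

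Sharper guarantees are known when the other bases are separated from the best one by a gap \citep{AMM,CDP,PDGB}. \citet{BCL} recover the best rate up to a problem-dependent constant when every base converges at a known rate to the best value in its own class. Without such conditions, the guarantees we know of lose a polynomial in $M$ at every horizon.

In this paper, we replace the factor $M$ by $1+\gamma$ at all horizons except those in a small number of intervals $[2^s,2^{s+1})$, which we call scales. The location of the exceptional scales depends on the instance, but the bound on their expected number does not. For square-root rates, the ratios $\Reg_T/U(T)$ compare as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& at every $T$ & outside $O(\log M)$ scales\\
\midrule
\citet{APP} & $M$ & $M$\\
\citet{PPA}, \citet{CDP} & $\widetilde O(\sqrt M)$ & $\widetilde O(\sqrt M)$\\
This paper, any constant $\gamma>0$ & $O(M)$ & $1+\gamma$\\
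This paper, $1\le\gamma\le\sqrt M$ & $O(M/\gamma)$ & $1+\gamma$\\
\bottomrule
\end{tabular}
\end{center}
The strategy needs no horizon and does not modify the bases. It also adapts to an unknown $d_*$: outside finitely many scales its regret is at most $(1+\gamma)d_*U(T)$, in place of $d_*^2\sqrt M\,U(T)$.

We prove two matching lower bounds. The first shows that the number of exceptional scales is optimal. The second shows that the two columns of the table trade off as displayed. In particular, no better analysis can bring a strategy with $O(\sqrt M)$ in the first column below order $\sqrt M$ in the second. We do not improve the worst-case rate at a single prescribed horizon.

Several ingredients come from earlier work. Exploring a base until its empirical regret reaches a common budget is the idea of \citet{APP}. Testing a claimed bound against a lower confidence bound on the optimal value follows \citet{PDGB}, and raising a coefficient after failed tests follows \citet{PDG}. Giving decreasing shares of time to a list of candidates goes back to \citet{Levin}, and following a random surviving candidate is familiar from randomized paging \citep{Fiat}. Our contribution is to reapply the test to the whole past of each base, to assign the shares by rank among the survivors, and to show that this confines the overhead to few scales.

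\subsection{Problem Definition}
\label{sec:problem}

Write $[M]=\{1,\dots,M\}$. Contexts are IID, and the law of the reward depends only on the context and the action. Mean rewards lie in $[0,1]$ and the noise is $\sigma$-sub-Gaussian. Let $\mu_*$ be the expected reward of the optimal policy. In round $t$ the learner selects a base $i_t\in[M]$. That base acts, the learner sees the outcome, and only that base is updated.

Equivalently, each base is run alone in advance on an independent copy of the environment, and selecting it reveals the next step of its \emph{trajectory}. Let $R_i(n)$ be the total reward in the first $n$ steps of trajectory $i$, and let $G_i(n)=n\mu_*-R_i(n)$. If base $i$ is selected $N_{i,T}$ times in rounds $1,\dots,T$, then
\[
\Reg_T=\sum_{i=1}^M G_i(N_{i,T}).
\]

As in \citet{APP}, the learner is given a regret bound $U$, which may depend on the data. Let $U_i(n)>0$ be its value on the first $n\ge1$ steps of trajectory $i$, and put $U_i(0)=0$. The learner also knows a deterministic \emph{envelope} $u$ with $U_i(n)\le u(n)$, $u(0)=0$ and $u(1)\ge1$. We assume that, for some $1/2\le\alpha\le\bar\alpha<1$,
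\begin{equation}
\label{eq:regular}
c^{\alpha}u(x)\le u(cx)\le c^{\bar\alpha}u(x)\qquad(x>0,\ c\ge1).
\end{equation}
This covers $Cx^\alpha$, and it covers $C\sqrt x\log^p(C'+x)$ when $\log C'\ge4p>0$. The main case to keep in mind is $U_i=u$.

Let $\xi_i(n)$ be the sum of the first $n$ rewards of trajectory $i$, each centered by its conditional mean given the earlier steps. Let $\mathcal E$ be the event that $|\xi_i(n)|\le u(n)$ for all $i$ and $n$. We take $u$ large enough that $\Pr(\mathcal E)\ge1-\delta$. By Azuma's inequality and a union bound, it suffices that $u(n)^2\ge2(\sigma^2+1/4)\,n\log(4Mn^2/\delta)$. The conditional means lie in $[0,\mu_*]$, so on $\mathcal E$,
\begin{equation}
\label{eq:noise}
G_i(n)\ge-u(n),\qquad G_i(n)-G_i(n-1)\le3u(n).
\end{equation}
Finally, define
\[
d_*=\max\Big\{1,\ \min_{i\in[M]}\,\sup_{n\ge1}\frac{G_i(n)}{U_i(n)}\Big\},
\]
and let $i_*$ attain the minimum. The learner knows neither of them. The assumption that the best base obeys $U$ is the case $d_*=1$.

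\section{Retrospective Regret Balancing}

A base may exceed its bound at a time when $\mu_*$ is known too poorly for this to be noticed. The violation stays in its record, and it becomes visible once the estimate of $\mu_*$ improves. Our strategy gives most rounds to one base whose record is still consistent with the bound. It uses the other rounds to improve the estimate and to examine the bases next in line.

\subsection{Bandit Model Selection}

Fix $\gamma>0$ and set
\[
\gamma_0=\min\{\gamma,1\},\quad \beta=\frac{\gamma}{100},\quad \eps=\frac{\gamma_0}{100},\quad
\rho=\min\Big\{\frac1{4M},\Big(\frac\beta M\Big)^{1/\alpha}\Big\},\quad h(x)=\frac{u(x)}x .
\]
Before the first round, put the bases in a uniformly random order. At any moment, let $N_i$ be the number of plays of base $i$ so far. Define a lower estimate of $\mu_*$, and the empirical regret of each prefix $m\le N_i$, by
\[
\underline\mu=\max\Big\{0,\ \max_{i}\max_{1\le m\le N_i}\frac{R_i(m)-u(m)}m\Big\},
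\qquad \widehat G_i(m)=m\underline\mu-R_i(m).
\]
A \emph{level} is a number $(1+\eps)^k$ with $k\in\{0,1,\dots\}$. Base $i$ is \emph{refuted at level $d$} if
\begin{equation}
\label{eq:test}
\widehat G_i(m)>d\big(U_i(m)+\eps m\,h(N_i)\big)\quad\text{for some }1\le m\le N_i .
\end{equation}
The \emph{current level} is the least level at which some base is not refuted. The bases not refuted at the current level are \emph{active}, and the first of them in the order is the \emph{leader}.

Epoch $r\ge0$ consists of the rounds $2^r\le t<2^{r+1}$. At its start, the active bases receive \emph{ranks} $1,2,\dots$ according to the order, and the ranks stay fixed during the epoch. In each round of epoch $r$, use the first rule that applies, breaking ties by the order.
\begin{enumerate}
\item Play a base $i$, active or not, with $N_i+1\le\rho2^r$ and $\widehat G_i(N_i)\le u(\rho2^r)$.
\item Play an active base $i$ that has a rank $k$ and satisfies $N_i+1\le\eps^22^r/k^4$.
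\item Play the leader.
\end{enumerate}

Call a scale $s\ge0$ \emph{exceptional} if the inequality
\begin{equation}
\label{eq:goal}
\Reg_T\le d_*\Big(\max_i U_i(N_{i,T})+\gamma\,u(T)\Big)
\end{equation}
fails for some $T\in[2^s,2^{s+1})$. Let $Z$ be the number of exceptional scales in the whole infinite run. Throughout, $C$ denotes absolute constants, which we have not optimized.

\begin{theorem}
\label{thm:main}
Fix any trajectories for which $\mathcal E$ holds and $d_*<\infty$.
\begin{enumerate}
\item[(a)] $Z$ is finite for every order of the bases. Over the random order,
\[
\E Z\le\frac{C}{1-\bar\alpha}\Big(1+\frac{\log d_*}{\gamma_0}\Big)\Big(\log(2M)\log\frac2{\gamma_0}+\log d_*\Big).
\]
\item[(b)] For every order and every $T$,
\[
\Reg_T\le C\,d_*^{1/\alpha}\max\big\{M^{1-\alpha},\,(M/\gamma)^{(1-\alpha)/\alpha}\big\}\,u(T).
\]
\end{enumerate}
\end{theorem}

Setting $d_*=1$ gives the direct comparison with Theorem~2.1 of \citet{APP}.

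\begin{corollary}
\label{cor:known}
Let $\gamma\le1$. Suppose that with probability at least $1-\delta$ some base has regret at most $u(n)$ after $n$ plays, for all $n$. Take $U_i=u$. Then on an event of probability at least $1-2\delta$,
\[
\limsup_{T\to\infty}\frac{\Reg_T}{u(T)}\le1+\gamma,\qquad \sup_T\frac{\Reg_T}{u(T)}\le\frac{CM}\gamma .
\]
Given this event, the expected number of scales on which the ratio ever exceeds $1+\gamma$ is at most $C\log(2M)\log(2/\gamma)/(1-\bar\alpha)$.
\end{corollary}

We first collect what the proof needs. By \eqref{eq:regular}, $u$ is increasing, $h$ is decreasing, and for $c\ge1$,
\begin{equation}
\label{eq:h}
c^{-1/2}h(x)\le c^{\alpha-1}h(x)\le h(cx)\le c^{\bar\alpha-1}h(x),\qquad
\sum_{r=0}^su(2^r)\le3.42\,u(2^s).
\end{equation}
Since $M\rho\le\min\{1/4,\beta\}$, the number of rounds of epoch $r$ that use rule 1 or 2 is at most
\begin{equation}
\label{eq:explore}
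(M\rho+2\eps^2)2^r\le\min\{1/2,\ \beta+\eps\}\,2^r .
\end{equation}
In particular, every epoch has a round that uses rule 3.

Let $e=\mu_*-\underline\mu$ be the estimation \emph{error}, and let $e_t$ be its value at the start of round $t$. It is nonincreasing, it lies in $[0,1]$ by \eqref{eq:noise}, and $\widehat G_i(m)=G_i(m)-me$. A refutation at a given level is therefore permanent, and the current level never decreases.

The \emph{expiry time} of a base is the number of plays at which it would fail the test if $\mu_*$ were known:
\[
\tau_i(d)=\inf\big\{n\ge1:\ G_i(m)>d\big(U_i(m)+\eps m\,h(n)\big)\text{ for some }1\le m\le n\big\}.
\]
For $r\in\mathbb Z$, let $V_d(r)=\{i:\tau_i(d)\ge2^{r+1}\}$, and let $d(r)$ be the least level with $V_d(r)\ne\emptyset$. These objects depend on the trajectories but not on the order. For $n<\tau_i(d)$ we have
\begin{equation}
\label{eq:unexpired}
G_i(n)\le d\big(U_i(n)+\eps u(n)\big),
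\end{equation}
and base $i$ is not refuted at level $d$ while $N_i<\tau_i(d)$. Also $\tau_{i_*}(d)=\infty$ for $d\ge d_*$. Thus $d(r)$ is nondecreasing, $d(r)\le(1+\eps)d_*$, and the current level is at most $d(r)$ through the end of epoch $r$.

Define
\[
\Lambda=d_*^{1/\alpha}\rho^{\alpha-1},\quad
P=\Big\lceil\log_2\Big(\frac{4(2d_*)^{1/\alpha}}{\rho}\Big(\frac{3d_*}\eps\Big)^{\frac1{1-\bar\alpha}}\Big)\Big\rceil,\quad
D=\Big\lceil\log_2\Big(\frac4{\eps^2}\Big(\frac3\eps\Big)^{\frac1{1-\bar\alpha}}\Big)\Big\rceil .
\]
The next three lemmas are proved in Appendix~\ref{app:useful}. The first two describe what rules 1 and 2 achieve, and the third accounts for the regret.

\begin{lemma}
\label{lem:balance}
At the end of epoch $r$, we have $e\le6\Lambda h(2^r)$, and the current level is at least $d(r-P)$.
\end{lemma}

\begin{lemma}
\label{lem:rank}
Suppose the current level is $d$ throughout epoch $r$, and $j\in V_d(r)$ has rank $k$ in that epoch. At the end of the epoch, $e\le3dk^2h(2^r)/\eps$, and every base that precedes $j$ and is not in $V_d(r-D-\lceil4\log_2k\rceil)$ is refuted at level $d$.
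\end{lemma}

\begin{lemma}
\label{lem:charge}
Fix $T$. Give each base played by round $T$ a \emph{charge} $c_i$. It equals $4u(\rho2^r)$ if the last such play used rule 1 in epoch $r$, and $5d_*u(N_{i,T})$ otherwise. Then
\[
G_i(N_{i,T})\le c_i+\sum_{t\le T:\,i_t=i}e_t,\qquad\quad
\sum_ic_i+\sum_{t\le T}e_t\le40\Lambda\,u(T).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Lemma~\ref{lem:charge} and the definitions of $\Lambda$ and $\rho$. For part (a), set
\[
L=\Big\lceil2\log_2\frac{45}{\eps^2}\Big\rceil,\quad J=L+D+3,\quad
Q=\Big\lceil8\log_2M+2\log_2\frac{40\Lambda}\eps\Big\rceil,\quad W=L+Q+P+1 .
\]
For a scale $s$, write $d=d(s)$ and let $j$ be the first member of $V_d(s)$ in the order. For an integer $\ell\ge0$, let $K_s(\ell)$ be the number of members of $V_d(s-\ell)$ that equal or precede $j$. Call $s$ \emph{calm} if
\begin{equation}
\label{eq:calm}
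\text{(i) } s\ge W\text{ and }d(s-W)=d(s),\qquad
\text{(ii) } K_s(\ell)\le2^{(\ell-J)/16}\text{ for all }\ell\ge J .
\end{equation}
We show that calm scales are not exceptional, and then count the other scales.

\medskip\noindent\textbf{Step 1: before a calm scale, base $j$ moves to the front.}
Let $s$ be calm and put $r_0=s-L-Q\ge1$. By Lemma~\ref{lem:balance}, the current level at the start of epoch $r_0$ is at least $d(s-W)=d$. So it equals $d$ throughout epochs $r_0,\dots,s$. Base $j$ is active in these epochs, and its rank $k_r$ is nonincreasing in $r$. We claim that
\begin{equation}
\label{eq:ranks}
\log_2k_r\le(s-r-L)_+/8\qquad(r_0\le r\le s).
\end{equation}
This holds at $r_0$ because $Q\ge8\log_2M$. Suppose it holds at $r<s$, and put $z=s-r-L$. Since $K_s$ is nondecreasing, (ii) gives $\log_2K_s(\ell)\le(\ell-J)_+/16$ for all $\ell\ge0$. By Lemma~\ref{lem:rank},
\[
\log_2k_{r+1}\le\log_2K_s\big(s-r+D+\lceil4\log_2k_r\rceil\big)
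\le\frac{(z-2+z_+/2)_+}{16}\le\frac{(z-1)_+}8 .
\]
For the last inequality, its left side is zero when $z\le1$, and $3z/2-2\le2z-2$ when $z\ge2$. This proves \eqref{eq:ranks}. In particular, $j$ is the leader throughout epochs $s-L,\dots,s$.

\medskip\noindent\textbf{Step 2: a calm scale is not exceptional.}
Let $T\in[2^s,2^{s+1})$. By \eqref{eq:unexpired},
\[
G_j(N_{j,T})\le d_*U_j(N_{j,T})+3\eps d_*u(T).
\]
By Lemma~\ref{lem:charge}, the regret of the other bases is at most the sum of their charges and of the errors $e_t$ in rounds with $i_t\ne j$. Assign each charge to the epoch and rule of the last play of its base. The following five groups cover all these terms.

\emph{Charges and errors in epochs $r\le r_0$.} By Lemma~\ref{lem:charge} at horizon $2^{r_0+1}-1$, their sum is at most $40\Lambda u(2^{r_0+1})\le40\Lambda2^{-Q/2}u(T)\le\eps u(T)$.

\emph{Charges of rule 1.} Their sum is at most $4M\rho^\alpha u(T)\le4\beta u(T)$.

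\emph{Charges of rule 2.} There is at most one for each epoch and rank, so their sum is at most
\[
\sum_{r\le s}\sum_{k\ge1}5d_*u(\eps^22^r/k^4)\le5\eps d_*\sum_{r\le s}u(2^r)\sum_{k\ge1}k^{-2}\le29\eps d_*u(T).
\]

\emph{Charges of rule 3 and errors in epochs $r_0<r\le s-L$.} At most $k_r\le k_{r-1}$ bases lead in epoch $r$, and each charge assigned there is at most $5d_*u(2^{r+1})\le10d_*u(2^r)$. Lemma~\ref{lem:rank} for epoch $r-1$ gives $e_t\le5d_*k_{r-1}^2h(2^r)/\eps$ throughout epoch $r$. So epoch $r$ contributes at most $6d_*k_{r-1}^2u(2^r)/\eps$. By \eqref{eq:ranks}, with $z=s-r-L$, the total is at most
\[
\frac{6d_*u(T)}\eps\sum_{z\ge0}2^{(z+1)/4}\,2^{-(z+L)/2}\le\frac{45}\eps\,2^{-L/2}d_*u(T)\le\eps d_*u(T).
\]

\emph{Errors in epochs $s-L<r\le s$.} Here rule 3 plays only $j$, so it creates no charge for another base. Base $j$ also led throughout epoch $r-1$, so by \eqref{eq:explore} it has at least $2^{r-2}$ plays when epoch $r$ starts. By \eqref{eq:unexpired} and the definition of $\underline\mu$,
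\[
e_t\le(2+\eps)d\,h(2^{r-2})\le5d_*h(2^r).
\]
At most $(\beta+\eps)2^r$ rounds of the epoch have $i_t\ne j$. The total is at most $18(\beta+\eps)d_*u(T)$.

Adding up, $\Reg_T\le d_*U_j(N_{j,T})+(52\eps+22\beta)d_*u(T)$. Since $\eps\le\beta=\gamma/100$, this gives \eqref{eq:goal}.

\medskip\noindent\textbf{Step 3: few scales are not calm.}
The nondecreasing sequence $d(s)$ takes $n_{\rm lev}\le C(1+\gamma_0^{-1}\log d_*)$ values. Condition (i) therefore fails for at most $Wn_{\rm lev}$ scales.

For condition (ii), fix a level $d$ and consider only scales $s$ with $d(s)=d$. Let $v(r)=|V_d(r)|$. Put $x_r=\log_2(v(r-1)/v(r))$ when $v(r)\ge1$, and $x_r=0$ otherwise. Then $x_r\ge0$ and $\sum_rx_r\le\log_2M$. Hence
\begin{equation}
\label{eq:X}
X(s,\ell):=\log_2\frac{v(s-\ell)}{v(s)}=\sum_{s-\ell<r\le s}x_r
\qquad\text{satisfies}\qquad\sum_sX(s,\ell)\le\ell\log_2M .
\end{equation}

Call $s$ \emph{steep} if $X(s,\ell)>\ell/(32J)$ for some $\ell\ge1$. We count steep scales by the covering argument of the rising sun lemma. Given a finite set of them, take the largest one $s$ with a witness $\ell$, discard the scales in $(s-\ell,s]$, and repeat. The chosen intervals are disjoint and cover the set. Their total length is at most $32J\sum_rx_r$. So there are at most $32J\log_2M$ steep scales.

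Now let $s$ be a scale that is not steep, a property independent of the order, and let $\ell\ge J$. Each member of $V_d(s-\ell)\setminus V_d(s)$ precedes all of $V_d(s)$ with probability $1/(v(s)+1)$. Write $X=X(s,\ell)$, and note that $X\le\ell/(32J)\le1+(\ell-J)/32$. Then
\[
\E[K_s(\ell)-1]=\frac{v(s-\ell)-v(s)}{v(s)+1}\le2^X-1\le X2^X\le2X\,2^{(\ell-J)/32}.
\]
If an integer $K$ exceeds $\theta\ge1$, then $K-1\ge\lfloor\theta\rfloor\ge\theta/2$. Markov's inequality thus gives
\[
\Pr\big(K_s(\ell)>2^{(\ell-J)/16}\big)\le4X(s,\ell)\,2^{-(\ell-J)/32}.
\]
By \eqref{eq:X}, the expected number of scales with $d(s)=d$ that violate (ii) is at most
\[
32J\log_2M+4\log_2M\sum_{\ell\ge J}\ell\,2^{-(\ell-J)/32}\le CJ\log(2M).
\]
So $\E Z\le n_{\rm lev}(W+CJ\log(2M))$. The stated bound follows from
\[
J\le\frac{C\log(2/\gamma_0)}{1-\bar\alpha},\qquad W\le\frac{C\log(2Md_*/\gamma_0)}{1-\bar\alpha}.
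\]

Finally, fix any order. There is an $r_1$ beyond which both $d(r)=d$ and $V_d(r)$ are constant. For $s\ge r_1$, we have $K_s(\ell)=1$ when $\ell\le s-r_1$, and $K_s(\ell)\le M$ for all $\ell$. Every sufficiently large $s$ is therefore calm, and $Z<\infty$.
\end{proof}

The leading term of \eqref{eq:goal} keeps the data dependence of $U$. The overhead and part (b) are in terms of the envelope, which the theorem of \citet{APP} does not need. With $\gamma=M^{1-\alpha}$, part (b) recovers the known worst-case order $d_*^{1/\alpha}M^{1-\alpha}u(T)$.

If only horizons $T\le T_0$ matter, the supremum defining $d_*$ may be restricted to $n\le T_0$. To see this, replace all rewards after step $T_0$ by $\mu_*$ and all later values of $U_i$ by $u$. This changes nothing in the first $T_0$ rounds. It also preserves \eqref{eq:noise}, the only consequence of $\mathcal E$ that we use.

\subsection{Applications}

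\subsubsection*{Representation Learning}

Suppose the mean reward is linear in at least one of $M$ feature maps of dimension $p$. Run OFUL \citep{APS} on each map. Let $u(n)=\widetilde O(p\sqrt n)$ be an envelope for its anytime regret bound under a correct map. Corollary~\ref{cor:known} with $\gamma=1$ gives regret at most $2u(T)$ outside an expected $O(\log M)$ scales, and $O(M)\,u(T)$ at all times. Nothing is assumed about the incorrect maps, which may be arbitrarily close to correct.

\subsubsection*{Episodic Reinforcement Learning}

Consider a finite-horizon Markov decision process with IID initial states. Treat an episode as one round, rescale its return to $[0,1]$, and let $\mu_*$ be the optimal value. The trajectory construction of Section~\ref{sec:problem} still applies, and the conditional mean return of any base lies in $[0,\mu_*]$. So \eqref{eq:noise}, Theorem~\ref{thm:main} and Corollary~\ref{cor:known} hold unchanged. For instance, when selecting among $M$ feature maps for a linear MDP, the regret is within a factor $1+\gamma$ of the envelope for the correct map outside an expected $O(\log(2M)\log(2/\gamma_0))$ scales.

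\section{Lower Bounds}

A \emph{simple instance} has no contexts and three arms with deterministic rewards in $[0,1]$. Each base plays a fixed sequence of arms, and some base satisfies $G_i(n)\le\sqrt n$ for all $n$. Theorem~\ref{thm:main} applies with $U_i(n)=u(n)=\sqrt n$ and $d_*=1$. A strategy may be randomized. It acts only by selecting bases, and it observes the arm and reward of the selected base. Let $Z_\gamma$ be the number of scales containing a $T$ with $\Reg_T>(1+\gamma)\sqrt T$. For our strategy, $Z_\gamma\le Z$.

\subsection{The Number of Exceptional Scales}

\begin{theorem}
\label{thm:count}
Let $M\ge2$ and fix any strategy.
\begin{enumerate}
\item[(a)] For $0<\gamma\le1/16$, some simple instance has $\E Z_\gamma\ge\frac14\lfloor\log_2M\rfloor\log_2(1/\gamma)$.
\item[(b)] For any $\gamma>0$, some simple instance has $\E Z_\gamma\ge\frac12\log_2\big(\lfloor M/2\rfloor/(1+\gamma)^2\big)$.
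\end{enumerate}
\end{theorem}

Appendix~\ref{app:count} gives the proof. In part (a), a random half of the remaining bases fails at each of $\lfloor\log_2M\rfloor$ widely separated times. Each failure hits the most played base with probability at least one half. The regret already spent on that base then takes order $\log(1/\gamma)$ scales to become negligible.

Thus, for $d_*=1$ and square-root rates, Theorem~\ref{thm:main}(a) has the optimal order for all $\gamma\le1/16$. For large $M$ it also has the optimal order up to $\gamma=M^{1/2-c}$, for any fixed $c>0$. We do not claim that its dependence on $d_*$ is optimal.

\subsection{The Cost at the Worst Horizon}

\begin{theorem}
\label{thm:tradeoff}
Let $M\ge2$ and $\lambda\ge1$ be integers. Suppose a strategy satisfies $\E\,\Reg_T\le\lambda\sqrt T$ for all $T$ on every simple instance. Then there is a simple instance with $M$ identical bases on which, with probability at least $1/2$,
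\[
\Reg_T>\Big(1+\frac M{200\lambda}\Big)\sqrt T\qquad\text{for infinitely many }T.
\]
\end{theorem}

Appendix~\ref{app:tradeoff} gives the proof. As in the lower bounds of \citet{APP}, we use alternative instances in which a base turns to a hidden better arm just after the strategy would have abandoned it. We construct one regret curve for which such an alternative is plausible at infinitely many scales. The strategy must then keep paying to explore most of the bases.

Consequently, a strategy with $Z_\gamma<\infty$ almost surely on all simple instances must have $\lambda\ge M/(200\gamma)$. This matches Theorem~\ref{thm:main}(b) for every $0<\gamma\le\sqrt M$. For constant $\gamma$, the factor $M$ of the original theorem is the best possible order for the remaining horizons. At the other end, $\lambda=O(\sqrt M)$ forces regret $\Omega(\sqrt{MT})$ infinitely often.

\section*{Broader Impact}

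This is a theoretical study, and we see no direct societal risk arising from it.

\appendix

\section{Auxiliary results}
\label{app:useful}

We use two observations. First, by the definition of $\underline\mu$,
\begin{equation}
\label{eq:accuracy}
1\le n\le N_i\ \text{ and }\ G_i(n)\le c\,u(n)\quad\Longrightarrow\quad e\le(c+1)h(n).
\end{equation}
Second,
\begin{equation}
\label{eq:detect}
\tau_i(d)\le n\le N_i\ \text{ and }\ e+\eps d\,h(n)\le\eps d\,h(\tau_i(d))\quad\Longrightarrow\quad i\text{ is refuted at level }d.
\end{equation}
Indeed, if $m$ witnesses the expiry, then
\[
\widehat G_i(m)=G_i(m)-me>dU_i(m)+m\big(\eps d\,h(\tau_i(d))-e\big)\ge dU_i(m)+\eps dm\,h(N_i).
\]

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $x=\rho2^r/(2d_*)^{1/\alpha}$ and $n=\lfloor x\rfloor$. By \eqref{eq:regular}, $2d_*u(x)\le u(\rho2^r)$. Consider the start of a round of epoch $r$ that uses rule 3. By monotonicity, it suffices to prove both claims at this moment. Rule 1 does not apply, so every base satisfies
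\begin{equation}
\label{eq:either}
N_i\ge n\qquad\text{or}\qquad\widehat G_i(N_i)>2d_*u(N_i).
\end{equation}
The second alternative is impossible for $i_*$. If $x\ge1$, then $n\ge x/2$, and \eqref{eq:accuracy} gives $e\le2d_*h(n)\le3d_*h(x)$. If $x<1$, then $e\le1\le h(x)$. In both cases \eqref{eq:h} yields
\[
e\le3d_*(2d_*)^{(1-\alpha)/\alpha}\rho^{\alpha-1}h(2^r)\le6\Lambda h(2^r).
\]

Now let $d<d(r-P)$ be a level. Then $d<d_*$, and $\tau_i(d)<2^{r-P+1}$ for every $i$. Put $A=(3d_*/\eps)^{1/(1-\bar\alpha)}$. The choice of $P$ gives $x\ge2A\tau_i(d)$, so $n\ge A\tau_i(d)$. A base in the second alternative of \eqref{eq:either} has $N_i\ge1$ and satisfies \eqref{eq:test} with $m=N_i$. A base in the first alternative is refuted by \eqref{eq:detect}, because
\[
e+\eps d\,h(n)\le3d_*h(n)\le\eps h(\tau_i(d))\le\eps d\,h(\tau_i(d)).
\]
So every base is refuted at level $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
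Let $x=\eps^22^r/k^4$ and $n=\lfloor x\rfloor$. Again consider the start of a round of epoch $r$ that uses rule 3. Rule 2 does not apply, so every active base of rank at most $k$ has at least $n$ plays. This includes $j$. If $x\ge1$, then \eqref{eq:unexpired} and \eqref{eq:accuracy} give
\[
e\le(2+\eps)d\,h(n)\le3d\,h(x).
\]
If $x<1$, then $e\le1\le h(x)$. Since $h(x)\le k^2h(2^r)/\eps$, the first claim follows.

Let $i$ precede $j$ and lie outside $V_d(r-D-\lceil4\log_2k\rceil)$. Put $A=(3/\eps)^{1/(1-\bar\alpha)}$. Then $\tau_i(d)<2^{r+1-D}k^{-4}\le x/(2A)$, so $n\ge A\tau_i(d)$. If $i$ were still active, it would have rank less than $k$, and so $N_i\ge n$. But
\[
e+\eps d\,h(n)\le3d\,h(n)\le\eps d\,h(\tau_i(d)),
\]
so \eqref{eq:detect} would show that $i$ is refuted, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $n=N_{i,T}\ge1$, and let $t$ be the last round up to $T$ in which $i$ is played. Evaluate $\widehat G_i$ at the start of round $t$. By \eqref{eq:noise},
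\[
G_i(n)\le\widehat G_i(n-1)+3u(n)+(n-1)e_t .
\]
If round $t$ uses rule 1 in epoch $r$, then $n\le\rho2^r$, and the first two terms sum to at most $4u(\rho2^r)$. Otherwise $i$ is active at a level at most $(1+\eps)d_*$. Then $\widehat G_i(n-1)\le(1+\eps)^2d_*u(n)$, and the first two terms sum to at most $5d_*u(n)$. Since the error is nonincreasing, $(n-1)e_t\le\sum_{t'\le T:\,i_{t'}=i}e_{t'}$. This proves the first inequality.

The charges of rule 1 sum to at most $4M\rho^\alpha u(T)\le\Lambda u(T)$. The other charges sum to at most
\[
5d_*u(T)\sum_i(N_{i,T}/T)^\alpha\le5d_*M^{1-\alpha}u(T)\le5\Lambda u(T).
\]
In epoch $r\ge1$, Lemma~\ref{lem:balance} gives $e_t\le6\Lambda h(2^{r-1})\le9\Lambda h(2^r)$. In epoch 0 we have $e_1\le1\le h(1)$. By \eqref{eq:h}, $\sum_{t\le T}e_t\le31\Lambda u(T)$, and the second inequality follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}
\label{app:count}

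\begin{proof}
The bases use only two arms, with rewards 0 and 1, so $\mu_*=1$. It suffices to prove each bound on average over a random instance.

\medskip\noindent\textbf{Part (a).}
Let $p=\lfloor\log_2M\rfloor$ and $B_0=[M]$. For $k=1,\dots,p$, let $B_k$ be a uniformly random subset of $B_{k-1}$ of size $2^{p-k}$. Choose powers of two $n_1,\dots,n_p$ with $\gamma\sqrt{n_1}>M$ and $n_{k+1}\ge n_k/\gamma^2$.

The base in $B_p$ plays so that $G_i(n)=\lfloor\sqrt n\rfloor$ for all $n$. A base in $B_{k-1}\setminus B_k$ does the same for $n_k$ steps and then always plays the zero arm. The instance is simple, and every base has $G_i(n)\ge\lfloor\sqrt n\rfloor$.

Let $I_k$ be the first member of $B_{k-1}$ to reach $n_k$ plays, if there is one. The members of $B_{k-1}$ have identical trajectories for $n_k$ steps. Hence the existence and identity of $I_k$ are determined by $B_0,\dots,B_{k-1}$ and the randomness of the strategy. So with probability at least $1/2$, either $I_k$ does not exist or $I_k\notin B_k$. Assume this, and let $4n_k\le T\le n_k/(16\gamma^2)$.

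Suppose some base $i$ has $N_{i,T}>T-n_k$. Then it is the only base with at least $n_k$ plays. If it were in $B_k$, it would equal $I_k$, so $i\notin B_k$. It follows that $\Reg_T\ge T-2n_k\ge T/2>(1+\gamma)\sqrt T$.

Otherwise, the vector of counts is majorized by $(T-n_k,n_k,0,\dots,0)$. Put $x=n_k/T\in[16\gamma^2,1/4]$. By concavity,
\[
\Reg_T+M\ge\sum_i\sqrt{N_{i,T}}\ge\big(\sqrt{1-x}+\sqrt x\big)\sqrt T\ge\big(1+\sqrt x/2\big)\sqrt T\ge(1+2\gamma)\sqrt T .
\]
Since $\gamma\sqrt T>M$, again $\Reg_T>(1+\gamma)\sqrt T$.

The range of $T$ contains at least $2\log_2(1/\gamma)-6\ge\frac12\log_2(1/\gamma)$ powers of two. The ranges for different $k$ are disjoint. Summing over $k$ proves the claim.

\medskip\noindent\textbf{Part (b).}
One uniformly random base always receives reward 1, and the others always receive 0. With probability at least $1/2$, the first $q=\lfloor M/2\rfloor$ rounds all miss the good base. In that case $\Reg_T\ge q>(1+\gamma)\sqrt T$ whenever $q\le T<q^2/(1+\gamma)^2$. The horizons $q,2q,4q,\dots$ lie in distinct scales, and at least $\log_2(q/(1+\gamma)^2)$ of them are in this range.
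\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}
\label{app:tradeoff}

\begin{proof}
\textbf{The instance.}
Put $\kappa=(32\lambda)^{-2}$, and choose $\eta\in(0,1/4]$ with
\begin{equation}
\label{eq:eta}
(1-\eta)\Big(1+\frac M{190\lambda}\Big)>1+\frac M{200\lambda}.
\end{equation}
Let $T_0=0$. For $k\ge1$, choose an integer $n_k\ge\max\{1,T_{k-1}/\eta^2\}$ and set $T_k=n_k/\kappa$. Let $f$ be the piecewise linear interpolation of $\sqrt x$ at the points
\[
0<4n_1<T_1<4n_2<T_2<\cdots,
\]
and let $g=(1-\eta)f$. The function $g$ is concave and increasing, its slopes are at most $1/2$, and $g(x)\le(1-\eta)\sqrt x$.

The three arms have rewards $0$, $1/2$ and $0$. All bases play the same sequence of the first two arms, chosen so that $G_i(n)=\lfloor2g(n)\rfloor/2$. This is a simple instance.

\medskip\noindent\textbf{The alternatives.}
Fix $k$ and a base $i$, and let $\Delta=1/(4\sqrt{n_k})$. Change the reward of the third arm to $1/2+\Delta$, and let base $i$ play that arm from step $n_k+1$ on. The new instance is simple provided that
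\[
g(n)+\Delta n\le\sqrt n\qquad(0\le n\le n_k).
\]
For $n\le T_{k-1}$, this holds because $\Delta n\le\eta\sqrt n$. For $n=n_k$, it holds because
\[
f(n_k)\le\sqrt{T_{k-1}}+\frac{n_k}{2\sqrt{n_k}}\le\frac34\sqrt{n_k}.
\]
Between these two points the left side is affine and the right side is concave, so it holds there too.

With the same randomness for the strategy, the two instances give identical observations until base $i$ is selected for the $(n_k+1)$th time. The event $\{N_{i,T_k}\le n_k\}$ therefore has the same probability in both. In the alternative, the regret is always nonnegative, and on this event it is at least $\Delta T_k=8\lambda\sqrt{T_k}$. The hypothesis gives $\Pr(N_{i,T_k}\le n_k)\le1/8$.

\medskip\noindent\textbf{The cost of exploring.}
Return to the original instance. By Markov's inequality, with probability at least $1/2$ more than $3M/4$ bases have $N_{i,T_k}>n_k$. Assume this, and write their number as $q+1$. Then $q+1\ge2$, so $q\ge(q+1)/2\ge3M/8$.

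By concavity, moving plays from another base to the most played base cannot increase $\sum_ig(N_{i,T_k})$. Do this until $q$ of the other bases have exactly $n_k$ plays and the rest have none. Concavity also gives $f(n_k)\ge f(4n_k)/4=\sqrt{n_k}/2$ and $f(T_k-qn_k)\ge(1-q\kappa)\sqrt{T_k}$. Hence
\begin{align*}
\Reg_{T_k}+\frac M2&\ge q\,g(n_k)+g(T_k-qn_k)\\
&\ge(1-\eta)\Big(1+q\Big(\frac{\sqrt\kappa}2-\kappa\Big)\Big)\sqrt{T_k}
\ \ge\ (1-\eta)\Big(1+\frac M{190\lambda}\Big)\sqrt{T_k},
\end{align*}
where we used $\sqrt\kappa/2-\kappa\ge15/(1024\lambda)$.

By \eqref{eq:eta}, for all large $k$ the event $\Reg_{T_k}>(1+M/(200\lambda))\sqrt{T_k}$ has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/2$.
\end{proof}

\end{document}
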